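# Truthful Private Auctions for Crowdsourced Radio Environment Map Construction with a Submodular Objective

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum database can improve its radio environment map (REM) by buying measurements in a reverse auction. The auction of Hu and Zhang is approximately truthful and has a differentially-private price. However, its choice of winners can reveal bids, and its accuracy bound is non-positive for privacy budgets $\epsilon\le 6/e$. We give two auctions for any monotone submodular objective, bids no larger than the budget, and $0<\epsilon\le1$. Both use individual payments, never exceed the budget, and are exactly truthful in expectation. The first runs in polynomial time, makes each worker's whole outcome $\epsilon$-differentially private in every other bid, and obtains in expectation an $\Omega(\sqrt\epsilon)$ fraction of the full-information optimum. We prove that this order is optimal, even for untruthful mechanisms with unlimited time. The second takes exponential time, protects each bid against all other workers together, and obtains an $\Omega(\epsilon)$ fraction. Neither guarantee has an additive loss or depends on the number of workers or the range of the bids.**

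## I. Introduction

In database-driven spectrum sharing, a database administrator (DBA) answers access requests using a radio environment map (REM), which it interpolates from signal measurements. Mobile workers can supply these measurements but must be paid. A reverse auction for this task should make honest bidding optimal, hide each bid from the other workers, and buy an accurate map within a budget $B$.

Hu and Zhang [1] proposed the DPS auction for this problem. They measure accuracy by the average reduction $f$ in Kriging variance, which they take to be monotone and submodular. DPS computes a greedy winner set for each price in a finite set $P\subseteq[p_{\min},p_{\max}]$ and selects one price by the exponential mechanism [2]. The price is $\epsilon$-differentially private, and the auction is $\epsilon(p_{\max}-p_{\min})$-truthful. Their main theorem [1, Theorem 5], with the sensitivity bound of [1, Theorem 2], states that the winner set $W$ satisfies

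$$\mathbb E f(W)\ge f(W_{\rm opt})-\frac{6\Delta f}{\epsilon}\ln\Big(e+\frac{\epsilon|P|f(W_{\rm opt})}{2\Delta f}\Big),\qquad \Delta f=\Big(\frac{\lfloor B/p_{\min}\rfloor}{e}+1\Big)\varphi. \tag{1}$$

Here $W_{\rm opt}$ is the best of the greedy sets and $\varphi=\max_i f(\{i\})$.

This result has three limitations. First, $\Delta f\ge f(W_{\rm opt})/e$, so the right side of (1) is non-positive on every instance when $\epsilon\le6/e$. Second, the benchmark is tied to a single price. Third, only the price is protected, although a worker also sees whether he wins. For example, take $B=3$, $P=\{2,3\}$, and two workers with $f(\{1\})>f(\{2\})$, and let worker 2 bid 2. He never wins if worker 1 bids 2, and he wins with positive probability if worker 1 bids 3.

We address all three limitations. Our benchmark is $\mathrm{OPT}\ge f(W_{\rm opt})$, the best value affordable to a DBA that knows the costs and pays exactly those costs. For monotone submodular $f$, bids in $[0,B]$, and $0<\epsilon\le1$, we obtain the following.

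- We give a polynomial-time auction, MPS, with $\mathbb E f(W)\ge c\sqrt\epsilon\,\mathrm{OPT}$ for an absolute constant $c>0$. It is *marginally* private: each worker's selection and payment are $\epsilon$-differentially private in any other bid.
- We give an exponential-time auction, JPS, with $\mathbb E f(W)\ge c\,\epsilon\,\mathrm{OPT}$. It is *jointly* private: a bid stays protected if all other workers pool their outcomes.
- We show that no marginally private, individually rational, budget-feasible mechanism guarantees more than $4\sqrt\epsilon\,\mathrm{OPT}$. Thus MPS is optimal up to a constant factor.

Both auctions are exactly truthful in expectation, and both are individually rational and budget feasible in every run. Unlike DPS, they use individual, randomized payments. Our proofs give $c=10^{-8}$, so the results concern the order of the guarantee and make no claim about practical performance.

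## II. Preliminaries

### A. Background

Write $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$ and $f(i|S)=f(S+i)-f(S)$. For a vector $b$, write $b(S)=\sum_{i\in S}b_i$. Let $f$ be monotone and submodular on $N=\{1,\dots,n\}$, with $f(\emptyset)=0$. Every truncation $\min\{f,V\}$ with $V>0$ has the same properties.

The *weights* of a set $O$ are $\omega_i=f(i|O\cap\{1,\dots,i-1\})$ for $i\in O$. By submodularity,

$$\omega(O)=f(O),\qquad \omega(Z)\le f(Z)\quad\text{for all }Z\subseteq O. \tag{2}$$

Let $F(z)$ be the expected value of $f$ on a set that contains each $i$ independently with probability $z_i$. We use the following known results.

**Theorem 1.**

(a) *[3] A deterministic polynomial-time algorithm maximizes $f$ under a knapsack constraint within a factor $1-1/e$.*

(b) *[4], [5] $F$ is convex along every direction with exactly two nonzero coordinates of opposite signs. Every random set $Z$ with $\Pr[i\in Z]\le z_i$ for all $i$ satisfies $F(z)\ge(1-1/e)\,\mathbb E f(Z)$.*

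(c) *(Harris; see [6].) Two bounded nonincreasing functions of independent real variables have nonnegative covariance.*

(d) *(Efron–Stein; see [6].) If $Y$ is a function of independent variables and $Y_k$ is a function of all but the $k$-th, then $\operatorname{Var}Y\le\sum_k\mathbb E(Y-Y_k)^2$.*

### B. System Model

Worker $i\in N$ has a private cost in $[0,B]$ and submits a bid $b_i\in[0,B]$. The trusted DBA chooses a winner set $W$ and nonnegative payments. It tells worker $i$ only his *outcome* $o_i$, which consists of whether he wins and what he is paid. His utility is his payment minus his cost if he wins, and zero otherwise. As in [1], the locations, and hence $f$, are fixed, and the bids are the protected data.

### C. The Objective Function at the DBA

Following [1], we assume that $f$ is monotone and submodular. For Kriging this is an assumption on the covariance structure; see [7]. We discard workers with $f(\{i\})=0$ and fix a worker $i^*$ with $f(\{i^*\})=\varphi$. The benchmark is

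$$\mathrm{OPT}=\max\{f(S):b(S)\le B\}.$$

Running time counts evaluations of $f$, elementary operations on reals, and uniform random samples.

### D. Other Design Objectives

An auction is *budget feasible* if its payments always total at most $B$. It is *individually rational* if every winner is always paid at least his bid.

**Definition 1.** *An auction is truthful in expectation if, whatever the other bids, bidding his cost maximizes a worker's expected utility.*

This is the $\gamma$-truthfulness of [1] with $\gamma=0$.

**Definition 2.** *An auction is marginally $\epsilon$-private [8] if, for all profiles $b,b'$ that differ only in the bid of some worker $j$, all $i\ne j$, and all sets $R$,*

$$\Pr[o_i(b)\in R]\le e^\epsilon\Pr[o_i(b')\in R].$$

*It is jointly $\epsilon$-private [9] if the same holds with the vector $(o_i)_{i\ne j}$ in place of $o_i$.*

Marginal privacy addresses the attack described in [1], in which a curious worker draws inferences from his own payments. Joint privacy also covers collusion.

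## III. The MPS and JPS Designs

### A. Overview

Each auction consists of a selection rule and a common payment stage. Both rules begin by making each worker an *adviser* or a *candidate* by an independent fair coin. Call the two sets $\mathcal A$ and $\mathcal C$. Advisers' bids set the terms on which candidates are selected.

MPS simulates a greedy purchase on a $\Theta(\epsilon)$ sample of advisers who arrive in random order. It then quotes to a candidate the price he would have been offered at a random moment. That price only falls with time, so an adviser can affect whether it exceeds a given level only by arriving while it still does. This yields a multiplicative privacy bound even for very unlikely quotes. A $\Theta(\sqrt\epsilon)$ fraction of the candidates can then be invited within the budget.

JPS samples an affordable set from a distribution in which adding a worker multiplies the weight of a set by at most $\epsilon/2$. The weights decay with the bids fast enough to keep truthful payments affordable.

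Both rules use a noise variable $\Xi$ with density $1/2$ on $(0,1]$ and $1/(2x^2)$ on $(1,\infty)$. Since $\ln\Xi$ is a standard Laplace variable,

$$\text{the densities of }M\Xi\text{ and }M'\Xi\text{ differ by a factor of at most }\max\{M/M',M'/M\}. \tag{3}$$

### B. Detailed Design

*1) The MPS rule.* Set

$$\eta=\epsilon/10,\qquad \alpha=\sqrt\epsilon/10,\qquad \beta=\sqrt\epsilon/25,\qquad K=B/4.$$

Let $Y(R)=\max\{f(S):S\subseteq R,\ b(S)\le\beta B\}$, and let $\hat Y(R)$ be the value found for this problem by Theorem 1(a). A *rehearsal* is the following simulation, in which nobody is hired.

1. Each adviser $k$ independently draws a time $t_k$ uniformly from $[-1,1/\eta-1]$. Let $R_0$ be the advisers with $t_k<0$ and $R_1$ those with $t_k\in[0,1]$.
2. Draw $\Xi$. Set $M=\max\{\hat Y(R_0),256\varphi\}$, $V=M\Xi$, and $h=(\beta B/V)\min\{f,V\}$.
3. Start with $T=\emptyset$ and scan $R_1$ in order of time. Add $k$ to $T$ if $b_k\le h(k|T)$.

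Let $T(t)$ be the set added strictly before time $t$. From now on $T$ denotes the final set.

For each candidate $i$, the DBA runs an independent rehearsal, draws $t$ uniformly from $[0,1]$, and computes the *quote* $r_i=h(i|T(t))$. Note that $r_i\le\beta B\le K$. It independently invites each candidate with probability $\alpha$. The *shortlist* $L$ consists of the invited candidates with $b_i\le r_i$.

For $i\in L$, put

$$z_i=\frac{K}{K+r(L-i)},$$

and put $z_i=0$ otherwise. Since $K+r(L-i)\ge r(L)$, we have $\sum_{i\in L} z_ir_i\le K$.

The DBA rounds $z$ to a set $S$ as follows. Coordinates with $r_i=0$ are rounded independently. While two coordinates $i,k$ are fractional, it moves along the line with direction $\mathbf e_i/r_i-\mathbf e_k/r_k$ to one of its two endpoints in the unit cube, with probabilities that preserve the mean. A last fractional coordinate is rounded independently. The pair moves preserve $\sum_i z_ir_i$, and by Theorem 1(b) no step decreases $F$ in expectation. Hence, given the quotes and $L$,

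$$\Pr[i\in S]=z_i,\qquad \mathbb E f(S)\ge F(z),\qquad r(S)\le K+\beta B\le B/2. \tag{4}$$

*2) The JPS rule.* Set $a=\epsilon/2$ and $D=B/2$, and let $J(R)=\max\{f(S):S\subseteq R,\ b(S)\le B/4\}$. The DBA draws $\Xi$ and sets

$$M=J(\mathcal A)+\varphi/\epsilon,\qquad V=M\Xi,\qquad h=(D/V)\min\{f,V\}.$$

For $S\subseteq\mathcal C$, define the *shares* $q^S$ as the unique maximizer of $\sum_{i\in S}\ln q_i$ subject to $q(U)\le h(U)$ for all $U\subseteq S$. Call $S$ *supported* if $b(U)\le h(U)$ for all $U\subseteq S$. Put

$$w(S)=\prod_{i\in S}\frac{a}{(1+b_i/q^S_i)^2}$$

if $S$ is supported, and $w(S)=0$ otherwise. In particular, $w(\emptyset)=1$. The rule selects $S\subseteq\mathcal C$ with probability proportional to $w(S)$.

*3) The payment stage.* For either rule, let $x_i(b)=\Pr[i\in S]$. With $D=B/2$ and $\theta=1/40$, define

$$y_i(b)=\frac\theta D\int_{b_i}^B e^{(u-b_i)/D}\,x_i(u,b_{-i})\,du. \tag{5}$$

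The DBA takes exactly one of the following actions.

- With probability $1/2$, it hires $i^*$ alone and pays $B$.
- With probability $\theta$, it hires the selected set $S$ and pays each member his bid.
- For each $i$, with probability $y_i(b)$, it hires $i$ alone and pays $b_i+D$.
- With the remaining probability, it hires nobody.

Theorem 5 below shows that these probabilities are valid.

### C. Sensitivity

We now bound the effect of one bid on the quotes, the rounding probabilities, and the shares. Let $\rho=(1+2\eta)/(1-2\eta)$. Since $\eta\le0.1$, we have $\ln\rho\le4.5\eta$, so $\rho^2\le e^\epsilon$.

**Theorem 2.** *Fix the partition, a candidate $i$, and a level $u$. Changing one adviser's bid changes $\Pr[r_i\ge u]$ by a factor of at most $\rho$.*

*Proof:* Let $j$ be the adviser. Let $r^0(t)$ be the quote at time $t$ when $j$ is deleted from the rehearsal, and let $Q=\Pr[r^0(t)\ge u]$ for uniform $t$. Then $Q$ does not depend on $b_j$. We condition on the range of $t_j$.

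With probability $1-2\eta$ we have $t_j>1$. The conditional probability of $r_i\ge u$ is then $Q$.

With probability $\eta$ we have $t_j<0$. Fix the other times. Worker $j$ now affects only $M$. Since $Y(R)\le Y(R+j)\le Y(R)+\varphi$, adding him multiplies $M$ by a number between $1-1/e$ and $e/(e-1)+1/256$. This number lies in $[1/2,2]$, so by (3) the conditional probability is at most $2Q$.

With probability $\eta$ we have $t_j\in[0,1]$. The rehearsals with and without $j$ agree before $t_j$, and quotes are nonincreasing in time. Thus $r_i\le r^0(\min\{t,t_j\})$, and $r_i\ge u$ implies that $r^0(t)\ge u$ or $r^0(t_j)\ge u$. Both times are uniform on $[0,1]$ and independent of $r^0$, so the conditional probability is at most $2Q$.

Therefore $(1-2\eta)Q\le\Pr[r_i\ge u]\le(1+2\eta)Q$ for every $b_j$. ■

One adviser affects the quotes of all candidates. The next theorem shows that these effects do not accumulate in $z_i$.

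**Theorem 3.** *Let $(P_k)$ and $(P'_k)$ be two finite families of independent variables in $[0,K]$. If $\Pr[P'_k\ge u]\le\rho\Pr[P_k\ge u]$ for all $k$ and all $u>0$, then*

$$\mathbb E\frac{K}{K+\sum_kP_k}\le\rho\,\mathbb E\frac{K}{K+\sum_kP'_k}.$$

*Proof:* Fix numbers $p_k\in[0,K]$. Let $I$ contain each index independently with probability $s$, and put $\psi(s)=\mathbb E[K/(K+p(I))]$. Differentiating in each inclusion probability gives

$$-\psi'(s)=\sum_k\mathbb E\Big[\frac{K}{K+p(I+k)}\cdot\frac{p_k}{K+p(I-k)}\Big]
=\frac1s\,\mathbb E\Big[\frac{K}{K+p(I)}\sum_{k\in I}\frac{p_k}{K+p(I-k)}\Big]\le\frac{\psi(s)}s.$$

The last step uses $K+p(I-k)\ge p(I)$. Hence $s\psi(s)$ is nondecreasing, and $\psi(1/\rho)\le\rho\,\psi(1)$.

Now keep each $P'_k$ independently with probability $1/\rho$, and otherwise replace it by zero. The resulting variable is stochastically dominated by $P_k$. Since $K/(K+x)$ decreases in $x$, the claim follows by taking $p_k=P'_k$ and averaging. ■

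The shares form the lexicographically optimal base of Fujishige [10], also called the egalitarian solution [11]. Their monotonicity is known [12], and the product bound below is the $1/e$ bound for partial allocation [13]. We include a proof for completeness.

**Theorem 4.** *For $j\notin S$, let $q=q^S$ and $q'=q^{S+j}$. Then $q'_i\le q_i$ for all $i\in S$, $\prod_{i\in S}q_i/q'_i\le e$, and $q'_j\ge h(j|S)$.*

*Proof:* Call $U$ tight for $q$ if $q(U)=h(U)$. By submodularity, tight sets are closed under union and intersection. Each $i$ lies in a tight set, since otherwise $q_i$ could be raised. Every member $k$ of the smallest such set has $q_k\le q_i$, since otherwise a small transfer from $k$ to $i$ would be feasible and improving. So every sublevel set of $q$ is tight, and likewise for $q'$. In particular, $q'_j=h(S+j)-q'(S)\ge h(j|S)$.

Suppose that $q'_i>q_i$. Let $U=\{k\in S:q_k\le q_i\}$ and $U'=\{k\in S+j:q'_k\le q_i\}$. Then

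$$q'(U\setminus U')\le h(U\cup U')-h(U')\le h(U)-h(U\cap U')\le q(U\setminus U').$$

But $U\setminus U'$ contains $i$, and each of its members has $q'_k>q_i\ge q_k$. This is a contradiction.

Finally, $(q,0)$ is feasible for $S+j$. First-order optimality of $q'$ gives $\sum_{i\in S}(q_i/q'_i-1)\le1$, which implies the product bound. ■

Subsets of supported sets are supported, so Theorem 4 yields

$$w(S+j)\le a\,w(S)\qquad(j\notin S). \tag{6}$$

If $S$ is supported and $b_j\le h(j|S)$, then $S+j$ is supported by submodularity. The factor of $j$ in $w(S+j)$ is then at least $a/4$. The product of the other factors falls by a factor of at most $e^2$, because $(1+b_i/q'_i)/(1+b_i/q_i)\le q_i/q'_i$. Since $4e^2<30$,

$$w(S+j)\ge\frac a{30}\,w(S)\qquad(j\notin S,\ b_j\le h(j|S)). \tag{7}$$

**Theorem 5.** *For both rules:*

(i) *$x_i(u,b_{-i})$ is nonincreasing in $u$;*

(ii) *$b(S)\le D$ always;*

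(iii) *$\sum_i\int_{b_i}^Bx_i(u,b_{-i})\,du\le3D$.*

*Consequently, $\theta+\sum_iy_i(b)<1/4$.*

*Proof:* It suffices to prove (i)–(iii) for a fixed partition. Advisers are never selected, so let $i$ be a candidate.

In MPS, (4) and independence give

$$x_i(u,b_{-i})=\alpha\Pr[r_i\ge u]\,G_i,\qquad G_i=\mathbb E\frac K{K+r(L-i)}. \tag{8}$$

Neither $G_i$ nor the law of $r_i$ depends on the bid of $i$, which proves (i). Part (ii) follows from $b(S)\le r(S)\le D$. The same computation shows that, when the rule is run on $b$,

$$x_i(u,b_{-i})=\Pr[i\in S,\ r_i\ge u]\qquad(u\ge b_i). \tag{9}$$

So the sum in (iii) equals $\mathbb E[r(S)-b(S)]\le D$.

In JPS, fix $V$ as well. Part (ii) holds because $h\le D$. Let $\Sigma_0$ be the total weight of the sets that omit $i$. Let $\Sigma_1(u)$ be the total weight of the sets that contain $i$ when he bids $u$. Then $x_i(u,b_{-i})=\Sigma_1(u)/(\Sigma_0+\Sigma_1(u))$. Since $\Sigma_1$ is nonincreasing, (i) follows.

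For $u\ge b_i$, a set $S\ni i$ has weight at most $w(S)(q^S_i+b_i)^2/(q^S_i+u)^2$, where $w$ is computed at $b$. The integral of this bound over $u\ge b_i$ is $w(S)(q_i^S+b_i)$. By (6), $\Sigma_0+\Sigma_1(b_i)\le(1+a)\Sigma_0$. Hence

$$\int_{b_i}^Bx_i(u,b_{-i})\,du\le(1+a)\,\mathbb E\big[\mathbf 1\{i\in S\}(q_i^S+b_i)\big].$$

Summing over $i$ gives at most $(1+a)\cdot2D\le3D$.

Finally, (ii) implies $x_i(u,b_{-i})=0$ for $u>D$. The exponential in (5) is therefore at most $e$ wherever the integrand is nonzero. Thus $\theta+\sum_iy_i\le(1+3e)\theta<1/4$. ■

## IV. Theoretical Analysis

We begin with privacy.

**Theorem 6.** *MPS is marginally $\epsilon$-private, and JPS is jointly $\epsilon$-private.*

*Proof:* Let the bid of $j$ change. We first treat the selection rules with the partition fixed. The resulting bounds survive averaging over the partition.

In MPS, consider (8) for a candidate $i\ne j$. If $j$ is an adviser, then $\Pr[r_i\ge u]$ changes by a factor of at most $\rho$ by Theorem 2. The variables $P_k=r_k\mathbf 1\{k\in L\}$ are independent, and $\Pr[P_k\ge s]=\alpha\Pr[r_k\ge\max\{s,b_k\}]$ for $s>0$. By Theorems 2 and 3, $G_i$ also changes by a factor of at most $\rho$.

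If $j$ is a candidate, his bid affects only $P_j$, and $\mathbb EP_j/K\le4\alpha\beta=0.016\epsilon$. For $x,p\ge0$,

$$\Big(1-\frac pK\Big)\frac K{K+x}\le\frac K{K+x+p}\le\frac K{K+x}.$$

So $G_i$ changes by a factor of at most $1/(1-0.016\epsilon)\le e^\epsilon$. In both cases, $x_i(u,b_{-i})$ changes by a factor of at most $e^\epsilon$ for every $u$.

In JPS, an adviser $j$ changes $J(\mathcal A)$ by at most $\varphi$, and hence changes $M$ by a factor of at most $1+\epsilon$. By (3), the law of $S$ changes by at most this factor. If $j$ is a candidate, fix $V$, and let $\Sigma_0$ be the total weight of the sets that omit $j$. By (6), every $U\not\ni j$ satisfies

$$\frac1{1+a}\cdot\frac{w(U)}{\Sigma_0}\le\Pr[S-j=U]\le(1+a)\frac{w(U)}{\Sigma_0}.$$

The ratio $w(U)/\Sigma_0$ does not depend on $b_j$, and $(1+a)^2\le e^\epsilon$. Thus the law of $S-j$ changes by a factor of at most $e^\epsilon$. So does $x_i(u,b_{-i})$ for all $i\ne j$ and all $u$.

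Now consider the payment stage. Its first action ignores the bids, so condition on that action not being taken. The observer is one worker $i\neq j$ in MPS, and all workers other than $j$ in JPS. By (5) and the bounds above, each view in which some observer is hired changes in probability by a factor of at most $e^\epsilon$.

Let $p$ and $p'$ be the total probabilities of these views under the two profiles. Theorem 5 gives $p,p'\le1/2$. For the one remaining view,

$$\frac{1-p'}{1-p}\le1+\frac{(1-e^{-\epsilon})p}{1-p}\le e^\epsilon.\qquad ■$$

Next, we check that the payments satisfy Myerson's identity [14].

**Theorem 7.** *Both auctions are truthful in expectation.*

*Proof:* The first action contributes a constant to each worker's utility, so we ignore it. Fix $i$ and $b_{-i}$, and regard $x_i$ and $y_i$ as functions of his bid $u$. He is hired with probability $X(u)=\theta x_i(u)+y_i(u)$, and his expected payment is $uX(u)+Dy_i(u)$.

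By (5), $y_i$ is absolutely continuous, $y_i(B)=0$, and $Dy_i'=-X$ almost everywhere. Hence $Dy_i(u)=\int_u^BX$. Together with Theorem 5(i), this shows that $X$ is nonincreasing. If his cost is $v$, his expected utility is

$$(u-v)X(u)+\int_u^BX(s)\,ds\le\int_v^BX(s)\,ds,$$

with equality at $u=v$. ■

Our main result is the accuracy of MPS.

**Theorem 8.** *For monotone submodular $f$, bids in $[0,B]$, and $0<\epsilon\le1$, MPS satisfies $\mathbb Ef(W)\ge10^{-8}\sqrt\epsilon\,\mathrm{OPT}$.*

*Proof:* The payment stage gives

$$\mathbb Ef(W)\ge\frac\varphi2+\frac{\mathbb Ef(S)}{40}. \tag{10}$$

Let $\pi$ denote the partition. Put $v(\pi)=\mathbb E[f(L)|\pi]$ and $\xi(\pi)=\mathbb E[r(L)|\pi]/K$.

*Step 1: an auxiliary experiment.* Draw $\pi$ and run one rehearsal. Give the candidates independent times from the same distribution as the advisers, and let

$$Z=\{i\in\mathcal C:\ t_i\in[0,1],\ b_i\le h(i|T(t_i))\}.$$

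Given $\pi$, this rehearsal has the same law as each candidate's own rehearsal. Therefore

$$\Pr[i\in Z|\pi]=\frac\eta\alpha\Pr[i\in L|\pi],\qquad \mathbb E\sum_{i\in Z}h(i|T(t_i))=\frac\eta\alpha\,\mathbb E\,r(L). \tag{11}$$

Now let $\pi$ be random again. Condition on all times, on $\Xi$, and on the roles of the workers with negative times. This fixes $h$. Reveal the roles of the workers with times in $[0,1]$ in order of time. Whether $b_k\le h(k|T(t_k))$ is known before the role of $k$ is revealed. If it holds, then $k$ enters $T$ or $Z$ with probability $1/2$ each.

It follows that the expected sum in (11) equals $\mathbb Eh(T)\le\beta B$. Hence

$$\mathbb E\xi\le4\alpha\beta/\eta=0.16. \tag{12}$$

Next let $g=\min\{f,\Lambda\}$ for a constant $\Lambda>0$. By submodularity, the expected increase of $g(Z)$ at each step is at least half the increase of $g(Z\cup T)$. Summing over the steps gives

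$$\mathbb E[g(Z)|\Xi]\ge\tfrac12\,\mathbb E[g(T)|\Xi]. \tag{13}$$

*Step 2: the loss from rounding.* By (2), $F(z)\ge\sum_{i\in L}z_i\,f(i|L\cap\{1,\dots,i-1\})$. Fix $\pi$, and encode the state of candidate $k$ as $r_k$ if $k\in L$ and as $-1$ otherwise. These states are independent. Given $i\in L$, both factors in the $i$-th term are nonincreasing functions of the other states. Jensen's inequality shows that the first factor has mean at least $1/(1+\xi)$. So Theorem 1(c) and (4) give

$$\mathbb E[f(S)|\pi]\ge\frac{v(\pi)}{1+\xi(\pi)}.$$

Suppose that $0\le\Gamma(\pi)\le\min\{v(\pi),\bar\Gamma\}$ for a constant $\bar\Gamma$. Since $1/(1+\xi)\ge1-\xi$, (12) implies

$$\mathbb Ef(S)\ge\mathbb E\Gamma-0.16\,\bar\Gamma. \tag{14}$$

*Step 3: the estimate $M$.* Each of $R_0$ and $R_1$ contains every worker independently with probability $\eta/2$. Let $\mu=\mathbb EY(R_0)=\mathbb EY(R_1)$ and $m=\max\{\mu,256\varphi\}$.

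Suppose that $S^*$ attains $Y(R)$. Then $Y(R)-Y(R-k)$ is zero for $k\notin S^*$, and is at most $f(k|S^*-k)\le\varphi$ for $k\in S^*$. These differences sum to at most $Y(R)$. Theorem 1(d) therefore gives $\operatorname{Var}Y(R_\ell)\le\varphi\mu$ for $\ell=0,1$. By Chebyshev's inequality, the event

$$\mathcal G=\{|Y(R_0)-\mu|\le m/4\ \text{ and }\ |Y(R_1)-\mu|\le m/4\}$$

has probability at least $1-32\varphi\mu/m^2\ge7/8$. The variable $\Xi$ is independent of $\pi$ and of the times. On $\mathcal G$,

$$0.45\,m\le M\le1.25\,m.$$

The lower bound is immediate if $m=256\varphi$, and follows from $\frac34(1-1/e)>0.45$ if $m=\mu$.

We finish by considering three cases.

*Case 1: $m\le\beta\,\mathrm{OPT}/64$.* Let $O$ be an optimal set with weights $\omega$. Let $O^+=\{i\in O\cap\mathcal C:b_i\le h(i|T)\}$ and $O^-=(O\cap\mathcal C)\setminus O^+$.

Suppose that $\mathcal G$ holds and $\Xi\in[3,6]$. Then $1.35m\le V\le7.5m$. Since $b(T)\le h(T)\le\beta B$, we have $f(T)\le Y(R_1)\le1.25m\le V-\varphi$. So $h(i|T)=(\beta B/V)f(i|T)$ for every $i$. Using $b(O)\le B$,

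$$\omega(O^-)\le f(T)+\sum_{i\in O^-}f(i|T)\le1.25m+\frac V\beta\le\frac{8m}\beta\le\frac{\mathrm{OPT}}8.$$

Also, $\mathbb E\,\omega(O\cap\mathcal C)=\mathrm{OPT}/2$, and the failure of $\mathcal G$ accounts for at most $\mathrm{OPT}/8$ of this. Thus $\mathbb E[\omega(O^+)|\Xi]\ge\mathrm{OPT}/4$ whenever $\Xi\in[3,6]$. That interval has probability $1/12$.

Set $\Gamma(\pi)=\alpha\,\mathbb E[\mathbf 1\{\Xi\in[3,6]\}\,\omega(O^+)|\pi]$. A quote is never below the final marginal $h(i|T)$ of its rehearsal, so $\Pr[i\in L|\pi]\ge\alpha\Pr[i\in O^+|\pi]$. By (2), $\Gamma\le v$. Applying (14) with $\bar\Gamma=\alpha\,\mathrm{OPT}/12$ gives

$$\mathbb Ef(S)\ge(0.25-0.16)\frac{\alpha\,\mathrm{OPT}}{12}=7.5\cdot10^{-4}\sqrt\epsilon\,\mathrm{OPT}.$$

*Case 2: $m=\mu>\beta\,\mathrm{OPT}/64$.* Suppose that $\mathcal G$ holds and $\Xi\in[0.2,0.4]$. Then $0.09m\le V\le0.5m$ and $Y(R_1)\ge0.75m$.

If $f(T)\le V-\varphi$, every $k\in R_1\setminus T$ has $b_k>h(k|T)=(\beta B/V)f(k|T)$. Summing over a set that attains $Y(R_1)$ then gives $Y(R_1)\le f(T)+V$. So in any event,

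$$f(T)\ge\min\{V-\varphi,\ Y(R_1)-V\}\ge m/12.$$

Take $\Lambda=m/12$ in (13), and set

$$\Gamma(\pi)=(1-1/e)\,\mathbb E[\mathbf 1\{\Xi\in[0.2,0.4]\}\,g(Z)|\pi].$$

Given $\pi$, candidates join $L$ independently. Since $\eta\le\alpha$, (11) and Theorem 1(b) give $\Gamma\le v$. The interval $[0.2,0.4]$ has probability $1/10$, so we may take $\bar\Gamma=(1-1/e)\Lambda/10$. By (13), $\mathbb E\Gamma\ge\frac12\cdot\frac78\,\bar\Gamma$. Now (14) gives

$$\mathbb Ef(S)\ge\Big(\frac7{16}-0.16\Big)\bar\Gamma\ge\frac m{700}\ge8\cdot10^{-7}\sqrt\epsilon\,\mathrm{OPT}.$$

*Case 3: $m=256\varphi>\beta\,\mathrm{OPT}/64$.* Here $\varphi/2\ge10^{-6}\sqrt\epsilon\,\mathrm{OPT}$.

In each case, (10) proves the theorem. ■

The corresponding guarantee under collusion is linear in $\epsilon$.

**Theorem 9.** *Under the assumptions of Theorem 8, JPS satisfies $\mathbb Ef(W)\ge10^{-7}\epsilon\,\mathrm{OPT}$.*

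*Proof:* Let $J^*=J(N)$. Scan an optimal set, closing a block as soon as its cost exceeds $B/4$. This produces at most four blocks, each of value at most $J^*+\varphi$. Hence $\mathrm{OPT}\le4(J^*+\varphi)$.

Inequality (10) also holds for JPS. If $J^*<8\varphi/\epsilon$, then $\varphi/2\ge\epsilon\,\mathrm{OPT}/72$ and we are done. So assume that $J^*\ge8\varphi/\epsilon$, which gives $\mathrm{OPT}\le4.5J^*$.

Fix the partition and a value $V\le J(\mathcal C)$, and let $O$ attain $J(\mathcal C)$. Then $h(O)=D$ and $b(O)\le D/2$. For $j\in O$, pair each set that omits $j$ with the set obtained by adding $j$. By (7), the bound $q_j^{S+j}\ge h(j|S)$, and the fact that $h(j|S)=0$ for $j\in S$,

$$\mathbb E[\mathbf 1\{j\in S\}q^S_j]\ge\frac a{30}\,\mathbb E\big[h(j|S)\mathbf 1\{b_j\le h(j|S)\}\big]\ge\frac\epsilon{60}\,\mathbb E[h(j|S)-b_j].$$

The shares of $S$ sum to at most $h(S)$, and $\sum_{j\in O}h(j|S)\ge D-h(S)$. Summing over $j\in O$ therefore gives

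$$\mathbb Eh(S)\ge\frac\epsilon{60}\Big(\frac D2-\mathbb Eh(S)\Big).$$

So $\mathbb Eh(S)\ge\epsilon D/122$, and $\mathbb Ef(S)\ge\epsilon V/122$ under this conditioning.

It remains to average over the partition and $V$. Take a set that attains $J^*$, with its weights from (2). The weight that falls in $\mathcal C$ has mean $J^*/2$ and variance at most $\varphi J^*/4$. By Chebyshev's inequality, it lies in $[J^*/4,3J^*/4]$ with probability at least $1-4\varphi/J^*\ge1/2$.

On this event, $J(\mathcal C)\ge J^*/4$ and $J^*/4\le M\le9J^*/8$. The density of $V$ on $(0,M]$ is $1/(2M)$, so

$$\mathbb E\big[V\mathbf 1\{V\le J^*/4\}\,\big|\,\mathcal A\big]=\frac{(J^*)^2}{64M}\ge\frac{J^*}{72}.$$

By (10),

$$\mathbb Ef(W)\ge\frac{\epsilon\,\mathrm{OPT}}{40\cdot2\cdot72\cdot122\cdot4.5}\ge10^{-7}\epsilon\,\mathrm{OPT}.\qquad ■$$

We close this section with the remaining design objectives.

**Theorem 10.** *Both auctions are budget feasible and individually rational. MPS runs in polynomial time.*

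*Proof:* Every action pays each winner at least his bid. The first action spends $B$, and the second spends $b(S)\le D$. If $y_i(b)>0$, then $b_i\le D$ by Theorem 5(ii), so the third spends at most $2D=B$.

The MPS rule needs at most $n$ rehearsals and $n$ rounding steps. The integral (5) need not be computed, because (9) gives

$$y_i(b)=\theta\,\mathbb E\big[\mathbf 1\{i\in S\}\big(e^{(r_i-b_i)/D}-1\big)\big].$$

The DBA runs the rule once. It then takes the first two actions with probabilities $1/2$ and $\theta$, and the third action for $i\in S$ with probability $\theta(e^{(r_i-b_i)/D}-1)$. Since $r(S)\le D$, convexity shows that these last probabilities sum to at most $(e-1)\theta$. The outcome has exactly the prescribed distribution. ■

## V. Impossibility Results

The factor $\sqrt\epsilon$ in Theorem 8 cannot be improved. In the instances below, $f$ counts the sites at which some worker is hired. Up to scaling, this is the variance reduction when distinct sites are uncorrelated, have equal variance and known mean, and are measured without noise.

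**Theorem 11.** *Let $0<\epsilon\le1$ and $H>1$, and let $B\ge H$ be an integer. There is a monotone submodular $f$ with $\varphi=1$ such that every marginally $\epsilon$-private, individually rational mechanism with expected total payment at most $B$ has a bid profile in $\{1,H\}^n$ on which $\mathrm{OPT}=B$ and*

$$\mathbb Ef(W)\le(4\sqrt\epsilon+1/H)\,\mathrm{OPT}.$$

*Proof:* Take $B$ sites with $k=\lceil1/\epsilon\rceil$ workers each. Independently, make each site *dense* with probability $\sqrt\epsilon$ and *sparse* otherwise. At a dense site, everyone bids 1. At a sparse site, one uniformly chosen worker bids 1 and the others bid $H$. Every such profile has $\mathrm{OPT}=B$.

Let $s_i$ be the probability that $i$ wins, given that his site is sparse and he is its low bidder. Making the site dense changes $k-1<1/\epsilon$ bids, none of them his. By privacy, he then wins with probability at least $s_i/e$. Every winner is paid at least 1, so

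$$\frac{\sqrt\epsilon}e\sum_is_i\le B.$$

In expectation, low bidders at sparse sites thus contribute at most $\sum_is_i/k\le e\sqrt\epsilon B$. Dense sites contribute at most $\sqrt\epsilon B$, and high bidders contribute at most $B/H$. Since $e+1<4$, the bound holds on average over the profiles, and hence for one of them. ■

Letting $H$ grow gives the bound $4\sqrt\epsilon$ stated in the introduction. It holds however large $\mathrm{OPT}/\varphi$ is.

The theorem also settles the case of bids known to lie in $[p_{\min},p_{\max}]\subseteq(0,B]$. Put $H=p_{\max}/p_{\min}$. The DBA may ignore the bids and hire $\lfloor B/p_{\max}\rfloor\ge B/(2p_{\max})$ workers, chosen by Theorem 1(a), at price $p_{\max}$. An optimal set has at most $B/p_{\min}$ members, so by (2) this earns at least $(1-1/e)\mathrm{OPT}/(2H)$. For a narrow range, such as $H=2$ in the experiments of [1], this simple rule has the better guarantee. Taking the better of it and MPS shows that the optimal ratio under marginal privacy is

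$$\Theta\big(\sqrt\epsilon+p_{\min}/p_{\max}\big).$$

## VI. Related Work

The closest work is that of Hu and Zhang [1], whose model and objective we use. It belongs to a line of private auctions built on the exponential mechanism [2], including the single-price crowdsensing auction of Jin *et al.* [15]. Han *et al.* [16] studied private offline and online crowdsourcing under a budget. Huang and Kannan [17] made the exponential mechanism exactly truthful for welfare maximization, with no budget on payments. We know of no earlier budget-feasible auction for general monotone submodular objectives that protects workers' outcomes with a ratio depending only on $\epsilon$.

Joint privacy is due to Kearns *et al.* [9], and marginal privacy to Kannan *et al.* [8]. Hsu *et al.* [18] and Huang and Zhu [19] gave jointly private algorithms for allocation and packing. These are near-optimal but need a large supply of each resource. In private submodular maximization, from Gupta *et al.* [20] to the knapsack algorithms of Zadicario and Milo [21], the sensitive data determine the objective and the feasible sets are public. Here the sensitive data determine what is affordable.

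Singer [22] introduced budget-feasible mechanisms. Without privacy, Han and Lu [23] recently obtained a $1/3.796$ fraction of the optimum for monotone submodular objectives. Theorem 11 shows that no constant fraction survives as $\epsilon\to0$.

Several of our ingredients are borrowed. Random partitions of the sellers appear in [24], and posted prices proportional to marginal values in [25]. The role of $R_0$ is privacy amplification by subsampling [26]. The rounding is a weighted form of pipage rounding [4]. Paying incentives through a rare, large transfer follows an idea of Babaioff *et al.* [27]. The shares and their properties come from [10]–[13].

## VII. Conclusion

For monotone submodular objectives, bids at most the budget, and $0<\epsilon\le1$, the best ratio achievable under marginal privacy is $\Theta(\sqrt\epsilon)$. It is attained in polynomial time by a budget-feasible auction that is exactly truthful in expectation. Under joint privacy, we obtain $\Omega(\epsilon)$ in exponential time. We leave open the gap between $\epsilon$ and $\sqrt\epsilon$ in that setting, a polynomial-time version of JPS, and constants good enough for practice.
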